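# Optimal Distance Functions for Robust Generalized Median Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized median of a metric has breakdown point at least 0.5, but outliers still displace it. We determine how far this displacement can be reduced by choosing another distance function, metric or not, if the result is to depend continuously on the data. For Gaussian inliers in dimension $d$ and a fixed fraction of outliers, the smallest possible Euclidean displacement has order $\sqrt{d/\log d}$. The Chebyshev metric attains this order and the Euclidean metric does not. The lower bound assumes no invariance, convexity or smoothness of the distance function. It holds for every continuous consensus rule that keeps its result when two data sets with the same result are merged. It also extends to objects in arbitrary spaces and to consensus values on manifolds. Both assumptions are needed: if either is dropped, the displacement can be made independent of the dimension.

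## 1 Introduction

Consensus learning summarizes a set of objects by a prototype. For objects $o_1,\dots,o_n$ in a domain $\mathcal D$ with a distance function $\delta$, a standard prototype is the *generalized median* (GM)
$$\bar o=\arg\min_{o\in\mathcal D}\sum_{i=1}^n\delta(o,o_i).\tag{1}$$

Nienkötter, Vega-Pons and Jiang [1] proved that the GM of every metric has breakdown point at least 0.5, and they bounded its displacement by outliers. They left two issues open: the behavior of general non-metric distance functions, and whether the remaining influence of outliers can be reduced or removed. The subsequent work [2] suggests that non-metric distance functions tend to be less robust, and replaces the sum in (1) by a quantile.

**Example.** Let the inliers follow $N(\mu,\sigma^2I_d)$, and let a fraction $\epsilon$ of the objects be outliers. The GM of the Euclidean metric can be displaced by an amount of order $\sigma\epsilon\sqrt d$ [3], [4]. Tukey's median, which is not defined by (1), has error of order $\sigma\epsilon$ for small $\epsilon$ [5]. Thus the data contain enough information for a far better result.

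This raises the question of which distance function is best, and how good it is. We answer it for distance functions whose GM varies continuously with the data. Our contributions are as follows.

- We show that a continuous consensus rule that respects merging is described, at a generic value, by exactly $d$ linear equations in the data distribution.
- We derive a lower bound on the displacement of all such rules, for objects in an arbitrary space.
- For Gaussian inliers, we show that the Chebyshev metric attains this bound. The optimal $\ell_1$ displacement has order $\sigma\epsilon d/\sqrt{\log d}$, jointly in $\epsilon$ and $d$. For fixed $\epsilon$, the optimal Euclidean displacement has order $\sigma\sqrt{d/\log d}$.
- We show that neither assumption can be omitted. In particular, there is a metric with a discontinuous GM whose displacement does not depend on $d$.

In one dimension, Huber [6] showed that the median has the smallest maximum bias among translation equivariant estimators. In higher dimensions, the closest lower bounds known to us are of two kinds. The first is the classical bound of order $\sqrt d$ on gross-error sensitivity [7], which concerns differentiable estimators and infinitesimal contamination. The second treats particular distance functions: the Euclidean metric [3], [4], and its twice differentiable convex transforms as $\epsilon\to0$ [8]. These results do not determine what an arbitrary distance function can achieve at a fixed outlier fraction. In fact, we show that their order $\sqrt d$ can be beaten.

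Section 2 gives the definitions. Sections 3 to 6 state the theorems with proof sketches and examples, and Section 7 contains the full proofs. Section 8 discusses consequences and Section 9 concludes.

## 2 Maximum displacement of consensus rules

Throughout, $d\ge2$, $0<\epsilon<1/2$ and $\lambda=\epsilon/(1-\epsilon)$. The Euclidean norm is $|\cdot|$, and $Z$ is a standard Gaussian vector in $\mathbb R^d$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

We represent a data set by its distribution. This covers weighted multi-sets and the limit of many objects. The objects lie in an arbitrary measurable space $\mathcal X$. The inliers follow a distribution $P_\mu$ with true prototype $\mu\in M$, where $M\subset\mathbb R^d$ is compact and convex with $0$ in its interior. The corrupted data have distribution
$$(1-\epsilon)P_\mu+\epsilon Q,\qquad Q\text{ an arbitrary distribution on }\mathcal X.\tag{2}$$
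Let $\mathcal P$ be the set of finite mixtures of the distributions (2).

The consensus lies in a $d$-dimensional topological manifold $\mathcal D$. We identify $\mathbb R^d$ with an open subset of $\mathcal D$ by a chart. A *consensus rule* is a map $T:\mathcal P\to\mathcal D$. We call it

- *reinforcing* if $T(P)=T(P')=\theta$ implies $T(aP+(1-a)P')=\theta$ for all $a\in[0,1]$;
- *stable* if, for any finitely many $P^1,\dots,P^m\in\mathcal P$, the value $T(\sum_ja_jP^j)$ is continuous in the mixture weights $a_j$.

Reinforcement is Young's consistency axiom from voting theory [9]. In statistics it is known as having convex level sets [10]. Stability says that changing a vanishing fraction of the data has a vanishing effect.

For a distance function $\delta$ on $\mathcal D\times\mathcal X$, the GM of $P$ minimizes
$$\Omega_P(o)=\int\big(\delta(o,x)-\delta(0,x)\big)\,dP(x).$$
The subtracted term does not depend on $o$. It keeps the integral finite for metrics.

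**Lemma 1.** *Suppose that, for every $P\in\mathcal P$, the function $\Omega_P$ is finite and continuous, has compact sublevel sets, and has a unique minimizer. Then the GM is stable and reinforcing.*

A common minimizer of $\Omega_P$ and $\Omega_{P'}$ minimizes their convex combinations, which gives reinforcement. For stability, note that the GM of $\sum_ja_jP^j$ lies in the compact set $\bigcup_j\{\Omega_{P^j}\le0\}$. If the weights converge, every limit point of the GMs minimizes the limiting function. Uniqueness then gives convergence.

The *Gaussian model* is the case $\mathcal X=\mathcal D=\mathbb R^d$ and $P_\mu=N(\mu,\sigma^2I_d)$, with $M$ a Euclidean ball about $0$ of radius $R\ge\sigma d$. In this model the *maximum displacement* of $T$ is
$$E_p(T)=\sup_{\mu\in M,\ Q}\big\|T\big((1-\epsilon)P_\mu+\epsilon Q\big)-\mu\big\|_p.$$

**Example.** In the Gaussian model, Lemma 1 applies to $\delta(o,x)=\|o-x\|$ for every norm. The triangle inequality makes $\Omega_P$ Lipschitz and coercive. For $o\ne o'$ with midpoint $m$, the inequality $2\|m-x\|\le\|o-x\|+\|o'-x\|$ is strict for $x$ near $m$. Every $P\in\mathcal P$ gives these $x$ positive probability, so the minimizer is unique.

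## 3 Structure of stable and reinforcing rules

Our two assumptions do not provide a formula for the rule. The first theorem shows that they nevertheless force most level sets to be flat. Recall that a set is *meagre* if it is a countable union of nowhere dense sets. By Baire's theorem, its complement in a manifold is dense.

**Theorem 1.** *Let $U\subset\mathbb R^N$ be open and convex. Let $f:U\to\mathcal D$ be continuous, with every level set $\Lambda_\theta=f^{-1}(\theta)$ convex. For all $\theta$ outside a meagre subset of $\mathcal D$, either $\Lambda_\theta$ is empty or it is the intersection of $U$ with an affine subspace of codimension $d$.*

*Proof sketch.* The Borsuk–Ulam theorem shows that only a meagre set of values can have level sets of codimension less than $d$. Borsuk's theorem on odd maps shows that every other nonempty level set has codimension exactly $d$ and cannot end inside $U$.

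**Example.** Let $f:\mathbb R^d\to\mathbb R^d$ be coordinatewise soft thresholding. If $\theta$ has no zero coordinate, its level set is a point. Otherwise it is a bounded box of positive dimension. An exceptional set is therefore necessary.

For real-valued rules, flatness of level sets is known from the theory of elicitation [11]. For vector-valued rules it is commonly imposed as a separate assumption, called identifiability [12].

## 4 Lower bound of the displacement in arbitrary spaces

We say that the inlier model has *noise level $\sigma$* if the following conditions hold.

- The $P_\mu$ have positive densities $p_\mu(x)$ with respect to a common measure, continuously differentiable in $\mu$.
- The function $\sup_{\mu\in M}(p_\mu+|\nabla_\mu p_\mu|)$ is integrable.
- The score $S_\mu=\nabla_\mu\log p_\mu$ satisfies $\mathbb E_\mu e^{\langle u,S_\mu\rangle}\le e^{|u|^2/(2\sigma^2)}$ for all $u\in\mathbb R^d$ and $\mu\in M$.

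The Gaussian model has noise level $\sigma$. For a convex body $K$, let $\operatorname{vr}(K)$ be the radius of the Euclidean ball with the same volume.

**Theorem 2.** *Consider a model with noise level $\sigma$ on an arbitrary space $\mathcal X$, and a stable and reinforcing rule $T$. Let $B=-B$ be a convex body in the interior of $M$. If*
$$T\big((1-\epsilon)P_\mu+\epsilon Q\big)\in\mu+B\quad\text{for all }\mu\in M\text{ and all }Q,$$
*then*
$$\operatorname{vr}(B)\ \ge\ c\,\sigma\lambda\sqrt{\frac d{\log d}}.$$

*Proof sketch.* After discretization, Theorem 1 describes one level set of $T$ by equations $\mathbb E\psi=0$, where the values of $\psi$ have a convex body $K\subset\mathbb R^d$ as their convex hull. Outliers can cancel any inlier expectation in $-\lambda K$. A degree argument shows that $\mu\mapsto\mathbb E_\mu\psi$ maps a translate of $B$ over the interior of this set. On the other hand, the Jacobian determinant of this map is small compared with the volume of $K$. Hence $B$ must be large.

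**Example.** Let the objects be labeled graphs with $d$ possible edges, and let the consensus be a vector of edge probabilities. Inliers contain each edge independently, with probabilities in $[1/4,3/4]$. The object space is finite, so every data set is a weighted multi-set. After shifting the parameter cube to the origin, Hoeffding's lemma gives noise level $3/8$. Apply Theorem 2 to $B=\{b:\|b\|_\infty\le1/5,\ |b|\le r\}$. It shows that every stable and reinforcing rule can be forced either to miss some edge probability by more than $1/5$, or to make a Euclidean error of at least $c\epsilon\sqrt{d/\log d}$.

**Example.** Let $\mathcal X=\mathcal D$ be a manifold of rotations, subspaces or positive definite matrices, with inliers that are Gaussian in a chart. Theorem 2 bounds the displacement in that chart for every distance function covered by Lemma 1. The distance function need not be related to a Riemannian structure.

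## 5 An optimal distance function

Let $T_\infty$ be the GM of the Chebyshev metric $\delta(o,x)=\max_i|o_i-x_i|$. It is stable and reinforcing by Section 2, and its breakdown point is at least 0.5 by [1].

**Theorem 3.** *Consider the Gaussian model with $\epsilon\le\epsilon_0<1/2$.*

*(a) Every stable and reinforcing rule $T$ satisfies*
$$E_1(T)\ge c\,\frac{\sigma\epsilon d}{\sqrt{\log d}},\qquad E_2(T)\ge c\,\sigma\epsilon\sqrt{\frac d{\log d}}.$$

*(b) With a constant $C_0$ depending only on $\epsilon_0$,*
$$E_1(T_\infty)\le C_0\,\frac{\sigma\epsilon d}{\sqrt{\log d}},\qquad E_2(T_\infty)\le C_0\,\sigma\sqrt{\frac{\epsilon d}{\log d}}.$$

*Proof sketch.* Part (a) applies Theorem 2 to norm balls. In part (b), an inlier pulls on the GM only through its largest residual coordinate, which has size of order $\sigma\sqrt{\log d}$. This far out in the Gaussian tail, a shift of order $\sigma/\sqrt{\log d}$ already makes one sign substantially more likely. Small displacements therefore meet a strong restoring force.

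**Example.** For the Euclidean GM, $E_2$ has order $\sigma\epsilon\sqrt d$. By rotation equivariance, $E_1$ has order $\sigma\epsilon d$. For fixed $\epsilon$, the Chebyshev GM is thus better by a factor of order $\sqrt{\log d}$. This holds even though the noise is spherical, and even when the error is measured in the Euclidean norm.

## 6 Results without stability or reinforcement

Let $\Phi$ be the standard normal distribution function, and put
$$\beta=\Phi^{-1}\Big(\frac1{2(1-\epsilon)}\Big).$$
Then $\sigma\beta$ is the maximum displacement of the one-dimensional median [6]. It has order $\sigma\epsilon$ for $\epsilon\le\epsilon_0$.

**Theorem 4.** *In the Gaussian model the following hold.*

*(a) There is a metric on $\mathbb R^d$ for which GMs always exist and every GM of (2) is within Euclidean distance $10\sigma\beta$ of $\mu$. In particular, some reinforcing rule has $E_2\le10\sigma\beta$.*

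*(b) Some stable rule has $E_2\le3\sigma\beta$.*

*Proof sketch.* For (a), we encode a tournament of pairwise tests in a metric, so that the GM carries out the tests by majority. Estimation by such tournaments goes back to Le Cam and Birgé [13]. For (b), we fit a point to the medians of all one-dimensional projections. This is a regularized minimum distance estimator in the spirit of [14].

## 7 Proof of Theorems

We use the standard properties of Brouwer degree, the Borsuk–Ulam theorem, and Borsuk's theorem that an odd map without zeros on the boundary of a ball has odd degree [15].

### 7.1 Proof of Theorem 1

**Part 1: Large level sets are exceptional.** Suppose that $\Lambda_\theta$ is nonempty and has codimension $j\le d-1$. Take a small $j$-simplex in $U$ that crosses $\Lambda_\theta$ transversally at a point in the relative interior of both sets. A small perturbation of its vertices preserves the intersection. Hence $\theta\in f(S)$ for a simplex $S\subset U$ with rational vertices and dimension at most $d-1$. There are countably many such simplices, and each $f(S)$ is compact. It suffices to show that $f(S)$ has empty interior.

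Otherwise $f(S)$ contains a coordinate sphere, which we identify with the unit sphere $\Sigma\subset\mathbb R^d$. Regard $S$ as a subset of $\mathbb R^{d-1}$. For $z\in\Sigma$, the sets $S\cap\Lambda_z$ and $S\cap\Lambda_{-z}$ are nonempty, compact, convex and disjoint. Thus some $a\in\mathbb R^{d-1}$ satisfies
$$\langle a,x-y\rangle>0\quad\text{for all }x\in S\cap\Lambda_z,\ y\in S\cap\Lambda_{-z}.\tag{3}$$

Since $S$ is compact and $f$ is continuous, the same $a$ satisfies (3) for all nearby points of $\Sigma$. Condition (3) is convex in $a$. A partition of unity therefore gives a continuous map $a:\Sigma\to\mathbb R^{d-1}$ such that $a(z)$ satisfies (3) for every $z$. By Borsuk–Ulam, $a(z)=a(-z)$ for some $z$. The conditions (3) at $z$ and $-z$ then contradict each other.

**Part 2: The remaining level sets are flat.** Let $\Lambda=\Lambda_\theta$ be nonempty, with affine hull $A$ of dimension at most $N-d$. Choose a linear map $L:\mathbb R^N\to\mathbb R^{N-d}$ that is injective on $A$. Fix any $x\in\Lambda$. Using a chart at $\theta$, define on a small ball $|v|\le r$ the map
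$$G(v)=\big(f(x+v)-\theta,\ Lv\big)\in\mathbb R^N.$$
Its level sets are convex, and $G(v)=0$ only for $v=0$.

We use the homotopy from the usual proof of invariance of domain,
$$H_t(v)=G(v)-G(-tv),\qquad0\le t\le1.$$
If $H_t(v)=0$, then $v$ and $-tv$ lie in one level set of $G$. By convexity this level set contains $0$, so $v=0$. Thus $H_t$ has no zero on the boundary sphere. Since $H_0=G$ and $H_1$ is odd, $G$ has nonzero degree at $0$. Its image therefore contains a neighborhood of $0$.

In particular, $L(\Lambda-x)$ contains a neighborhood of $0$ in $\mathbb R^{N-d}$. It follows that $\dim A=N-d$ and that $x$ is an interior point of $\Lambda$ relative to $A$. As $x$ was arbitrary, $\Lambda$ is both open and closed in the connected set $U\cap A$. Hence $\Lambda=U\cap A$. ∎

### 7.2 Proof of Theorem 2

For a convex body $K\subset\mathbb R^d$, write $h_K(y)=\max_{v\in K}\langle v,y\rangle$. We use two known results.

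- *Reverse Urysohn inequality* (Paouris and Pathak [16]). For every convex body $K$ there is a linear map $L$ with $|\det L|=1$ such that the average of $h_{LK}$ over the unit sphere is at most $C\sqrt{\log d}\,\operatorname{vr}(K)$. Consequently,
$$\mathbb E\,h_{LK}(Z)\le C\sqrt{d\log d}\,\operatorname{vr}(K).\tag{4}$$
- *Talagrand's comparison inequality* [17, Section 8.6]. If $\mathbb Ee^{\langle u,Y\rangle}\le e^{|u|^2/2}$ for all $u$, then $\mathbb E\,h_K(Y)\le C\,\mathbb E\,h_K(Z)$.

The classical reverse Urysohn inequality [18] would give Theorem 2 with $\log d$ in place of $\sqrt{\log d}$. The comparison inequality is not needed for the Gaussian model.

**Lemma 2.** *For every measurable $\psi:\mathcal X\to K$ and every $\mu\in M$, the matrix $J=\mathbb E_\mu[\psi S_\mu^\top]$ satisfies*
$$|\det J|^{1/d}\le\frac C\sigma\sqrt{\frac{\log d}d}\,\operatorname{vr}(K).$$

*Proof.* This is an affine invariant form of the trace argument for gross-error sensitivity [7]. Take $L$ as in (4). By polar decomposition, there is an orthogonal $V$ such that $LJV$ is symmetric and positive semidefinite. The inequality of arithmetic and geometric means gives
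$$d\,|\det J|^{1/d}\le\operatorname{tr}(LJV)=\mathbb E_\mu\langle L\psi,V^\top S_\mu\rangle\le\mathbb E_\mu h_{LK}(V^\top S_\mu).$$
Apply the comparison inequality to $Y=\sigma V^\top S_\mu$, and then (4). ∎

We now prove the theorem. By enlarging $B$ by a factor arbitrarily close to 1, we may assume that all errors lie in the interior of $B$.

**Part 1: Reduction to finitely many weights.** Fix $0<\eta<\epsilon/2$. Each object $x$ determines a continuous function $\mu\mapsto\log(p_\mu(x)/p_0(x))$ on $M$. The space $C(M)$ is separable. We can therefore partition $\mathcal X$ into countably many measurable cells, within each of which these functions differ by at most $\eta$ in the supremum norm. Every cell $Y$ of positive probability satisfies the inequality of measures
$$P_\mu(Y)\,P_0(\,\cdot\mid Y)\ \ge\ e^{-\eta}P_\mu(\,\cdot\cap Y),\qquad\mu\in M.\tag{5}$$

Choose finitely many such cells $Y_1,\dots,Y_N$ so that the remainder $Y_*$ satisfies $\int_{Y_*}\sup_\mu p_\mu\le\eta$. There is then a distribution $\nu_0$ with $\eta\nu_0\ge P_\mu(\,\cdot\cap Y_*)$ for all $\mu$. Put $\nu_j=P_0(\,\cdot\mid Y_j)$ for $j\ge1$. Let $X_1=Y_1\cup Y_*$ and $X_j=Y_j$ for $j\ge2$, and define
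$$w_0(\mu)=\eta,\qquad w_j(\mu)=(1-\eta)P_\mu(X_j)\quad(1\le j\le N).$$

Let $\Delta$ be the simplex of probability vectors indexed by $0,\dots,N$, and $\Delta^\circ$ its relative interior. Write $\nu(q)=\sum_jq_j\nu_j$. Then $w(\mu)\in\Delta^\circ$, and (5) gives
$$\nu(w(\mu))\ge(1-2\eta)P_\mu.$$

Define $\epsilon'>0$ by $(1-\epsilon')(1-2\eta)=1-\epsilon$, and put $\lambda'=\epsilon'/(1-\epsilon')$. For every $q\in\Delta$, the distribution $\nu((1-\epsilon')w(\mu)+\epsilon'q)$ dominates $(1-\epsilon)P_\mu$. It therefore has the form (2) with the same $\mu$. The set
$$U=(1-\epsilon')\operatorname{conv}w(M)+\epsilon'\Delta^\circ$$
is convex and open in the affine hull of $\Delta$. It satisfies $w(M)\subset U\subset\Delta^\circ$ and $\nu(U)\subset\mathcal P$. By stability and reinforcement, $f=T\circ\nu$ is continuous on $U$ and has convex level sets. Moreover,
$$f\big((1-\epsilon')w(\mu)+\epsilon'q\big)\in\mu+\operatorname{int}B\qquad(\mu\in M,\ q\in\Delta^\circ).\tag{6}$$

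**Part 2: Equations for one level set.** Choose $\theta$ outside the exceptional set of Theorem 1, so close to $0$ that $B_\theta=\theta+B$ lies in the interior of $M$. Taking $q=w(\mu)$ in (6) shows that, for $\mu\in\partial B_\theta$, the segment from $\mu$ to $f(w(\mu))$ avoids $\theta$. Hence the map of pairs
$$f\circ w:(B_\theta,\partial B_\theta)\to(\mathcal D,\mathcal D\setminus\{\theta\})\tag{7}$$
is homotopic to the inclusion. It induces an isomorphism of the $d$-th relative homology groups, both of which are $\mathbb Z$. In particular, it takes the value $\theta$.

By Theorem 1 there is a surjective affine map $\Psi$ from the affine hull of $\Delta$ to $\mathbb R^d$ such that
$$f(q)=\theta\iff\Psi(q)=0\qquad(q\in U).\tag{8}$$
Put $K=\Psi(\Delta)$ and $F=\Psi\circ w$. Then $K$ is a convex body whose interior $\Psi(\Delta^\circ)$ contains $0$. By (6) and (8), $(1-\epsilon')F(\mu)+\epsilon'\Psi(q)\ne0$ for $\mu\in\partial B_\theta$ and $q\in\Delta^\circ$. That is,
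$$F(\partial B_\theta)\cap(-\lambda'\operatorname{int}K)=\emptyset.\tag{9}$$

**Part 3: The degree of $F$.** Choose an affine right inverse $s$ of $\Psi$ with $s(0)\in U$. Choose $\tau>0$ so small that $s(\tau K)\subset U$. For $0\le t\le1$, the point
$$w^t(\mu)=(1-t)w(\mu)+t\,s(\tau F(\mu))$$
lies in $U$, and $\Psi(w^t(\mu))=(1-t+t\tau)F(\mu)$. This is nonzero on $\partial B_\theta$ by (9).

By (8), $f\circ w^t$ is therefore a homotopy of maps of pairs from (7) to $g\circ F$, where $g(v)=f(s(\tau v))$ maps $(K,K\setminus\{0\})$ to $(\mathcal D,\mathcal D\setminus\{\theta\})$. Since (7) is nonzero on homology, so is
$$F:(B_\theta,\partial B_\theta)\to(K,K\setminus\{0\}).$$
Thus $F$ has nonzero degree at $0$. By (9), its degree is constant on the connected set $-\lambda'\operatorname{int}K$. We conclude that
$$F(B_\theta)\supset-\lambda'\operatorname{int}K.\tag{10}$$

**Part 4: Comparison of volumes.** For $x\in X_j$, let $\psi(x)\in K$ be the value of $\Psi$ at vertex $j$ of $\Delta$. Differentiation under the integral shows that $F$ is continuously differentiable, with
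$$DF(\mu)=(1-\eta)\,\mathbb E_\mu[\psi S_\mu^\top].$$
By (10), the area formula and Lemma 2,
$$(\lambda')^d\operatorname{vol}(K)\le\int_{B_\theta}|\det DF|\le\operatorname{vol}(B)\left(\frac C\sigma\sqrt{\frac{\log d}d}\,\operatorname{vr}(K)\right)^d.$$
Divide by the volume of the unit ball, take $d$-th roots, and cancel $\operatorname{vr}(K)$. This gives $\operatorname{vr}(B)\ge c\sigma\lambda'\sqrt{d/\log d}$. Finally, $\lambda'\to\lambda$ as $\eta\to0$. ∎

### 7.3 Proof of Theorem 3

**Lower bounds.** Let $p\in\{1,2\}$. If $E_p(T)\ge\sigma d$, there is nothing to prove. Otherwise take $E_p(T)<r<\sigma d$, and apply Theorem 2 to the $\ell_p$ ball $B$ of radius $r$. For $p=2$ we have $\operatorname{vr}(B)=r$. For $p=1$, the volume of $B$ is $(2r)^d/d!\le(2er/d)^d$. The Euclidean unit ball contains a cube of volume $(2/\sqrt d)^d$, so $\operatorname{vr}(B)\le er/\sqrt d$. Letting $r$ decrease to $E_p(T)$ proves (a).

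**Upper bounds.** By scaling, assume $\sigma=1$. In the rest of this proof, constants may depend on $\epsilon_0$. Let $\theta$ be the Chebyshev GM of (2), and put $b=\mu-\theta$. After reflecting coordinates, we may assume that all $b_i\ge0$.

The outlier term of $\Omega_P$ is $\epsilon$-Lipschitz for $\|\cdot\|_\infty$. Minimality of $\theta$ therefore gives
$$\mathbb E\|b+Z\|_\infty-\mathbb E\|b'+Z\|_\infty\le\lambda\|b-b'\|_\infty\quad\text{for all }b'.\tag{11}$$
Take $b'=0$. Jensen's inequality and $\mathbb E\|Z\|_\infty\le\sqrt{2\log(2d)}$ yield
$$\|b\|_\infty\le\frac{\sqrt{2\log(2d)}}{1-\lambda}.\tag{12}$$

Let $Y=b+Z$ and $W=\|Y\|_\infty$, and let $I$ be the almost surely unique index with $|Y_I|=W$. In (11), take $b'=b-s(1,\dots,1)$, divide by $s$, and let $s\downarrow0$. Dominated convergence gives $\mathbb E\operatorname{sign}(Y_I)\le\lambda$. Given all the absolute values $|Y_j|$, the sign of $Y_i$ has expectation $\tanh(b_i|Y_i|)$. Hence
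$$\mathbb E\tanh(b_IW)\le\lambda.\tag{13}$$

Put $\kappa=\sqrt{\epsilon_0/(1-\epsilon_0)}<1$, and define $t_0>0$ by $\Pr(\|Z\|_\infty\ge t_0)=\kappa$. Since $t_0/\sqrt{2\log d}\to1$, we have $t_0\ge c\sqrt{\log d}$ for all $d\ge2$. Each $|Y_i|$ is stochastically at least $|Z_i|$, so $\Pr(W\ge t_0)\ge\kappa$.

The density of $|Y_i|$ at $t>0$ is $2\varphi(t)e^{-b_i^2/2}\cosh(b_it)$, where $\varphi=\Phi'$. By independence, $\Pr(I=i\mid W=t)$ is proportional to this density divided by $\Pr(|Y_i|\le t)$. It is therefore proportional to
$$a_i=\frac{\cosh(b_it)}{\mathbb E[\cosh(b_iZ_1)\mid|Z_1|\le t]}.$$
The integrand in (13) is nonnegative. So for some $t\ge t_0$, its conditional expectation given $W=t$ is at most $\lambda/\kappa$. Fix this $t$ and write $u_i=b_it$. Then
$$\sum_ia_i\big(\tanh u_i-\lambda/\kappa\big)\le0,\qquad\lambda/\kappa\le\kappa.\tag{14}$$

Clearly $1\le a_i\le\cosh u_i$. We also claim that $a_i\ge cu_i^2$. By (12), $u_i\le Ct^2$. Furthermore,
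$$\Pr\big(|Z_1|>t/2\ \big|\ |Z_1|\le t\big)\le\Pr(|Z_1|>t/2)\le e^{-t^2/8}.$$
Using $\cosh u\ge\cosh^2(u/2)$ and $\cosh(u/2)\ge u^2/8$, we obtain for $u_i>0$
$$\frac1{a_i}\le\frac{\cosh(u_i/2)}{\cosh u_i}+e^{-t^2/8}\le\frac8{u_i^2}+\frac{128}{t^4}\le\frac C{u_i^2}.$$
This proves the claim.

Define $u_*$ by $\tanh u_*=(1+\kappa)/2$. There are two cases for the $i$-th term of (14).

- If $u_i\ge u_*$, it is at least $a_i(1-\kappa)/2\ge c(u_i+u_i^2)$.
- If $u_i<u_*$, it is at least $\tanh u_i-(\lambda/\kappa)\cosh u_*\ge c(u_i+u_i^2)-C\lambda$.

Summing over $i$ gives
$$t\|b\|_1+t^2|b|^2\le C\lambda d.$$
Since $t\ge c\sqrt{\log d}$ and $\lambda\le2\epsilon$, both bounds in (b) follow. ∎

### 7.4 Proof of Theorem 4

Again assume $\sigma=1$.

**Part (a).** Let $M'$ be the set of points within distance $7\beta$ of $M$. Choose a finite set $V$ such that every point of $M'$ is within distance $\beta$ of $V$. A *tournament* selects a winner from each pair in $V$. Every tournament has a *king*, an element that beats every other element directly or through one intermediate element. Any element with the most wins is a king.

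For each tournament $\tau$, choose a point $z_\tau$ within distance $\beta$ of one of its kings, with all these points distinct. Assign a tournament $\tau_x$ to every $x\in\mathbb R^d$ as follows. If $x=z_\tau$, let $\tau_x=\tau$. Otherwise, the element closer to $x$ wins each pair, with ties decided by a fixed order. Put $\alpha=(1-\epsilon)\Phi(2\beta)-1/2>0$, and define
$$\delta(x,y)=\#\{\text{pairs on which }\tau_x\text{ and }\tau_y\text{ differ}\}+\alpha\,\mathbf 1_{x\ne y}.$$

This is a metric. As a function of $y$, the expectation of the first term under $P$ takes finitely many values. The expectation of the second is $\alpha(1-P(\{y\}))$, which attains its minimum on every nonempty set. Hence a GM exists.

Let $y$ be a GM of (2), and suppose that $u,v\in V$ satisfy $|v-\mu|>|u-\mu|+4\beta$. The distance from $\mu$ to their bisector is
$$\frac{|v-\mu|^2-|u-\mu|^2}{2|u-v|}\ge\frac{|v-\mu|-|u-\mu|}2>2\beta.$$
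Inliers avoid the points $z_\tau$ almost surely. So $u$ beats $v$ for at least a fraction $1/2+\alpha$ of the data.

Suppose that $v$ beats $u$ in $\tau_y$, and let $\tau$ be $\tau_y$ with this pair reversed. Replacing $y$ by $z_\tau$ lowers the first expectation by at least $2\alpha$ and raises the second by at most $\alpha$. This contradicts minimality. Thus, in $\tau_y$, the winner of any pair is at most $4\beta$ farther from $\mu$ than the loser.

Some element of $V$ is within distance $\beta$ of $\mu$. There are now two cases.

- If $y=z_\tau$, every king of $\tau$ is within distance $9\beta$ of $\mu$. Hence $|y-\mu|\le10\beta$.
- Otherwise, a nearest point $k\in V$ to $y$ wins all its pairs, so $|k-\mu|\le5\beta$. If $|y-k|>\beta$, take $y'$ on the segment from $k$ to $y$ with $\beta<|y'-k|\le2\beta$. Then $y'\in M'$, and $k$ is also a nearest point of $V$ to $y'$. This contradicts the choice of $V$. Hence $|y-\mu|\le6\beta$.

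To obtain a rule, select the first GM in a fixed well-ordering of $\mathbb R^d$. If two distributions share a GM, the GMs of any proper mixture are exactly their common GMs. The rule is therefore reinforcing.

**Part (b).** For $P\in\mathcal P$ and $|u|=1$, let $m_P(u)$ be the median of $\langle x,u\rangle$ under $P$. It is unique because $P$ has a Gaussian component, and it lies in $[-R-\beta,R+\beta]$. On this interval, the projected distribution dominates $\gamma$ times Lebesgue measure, where $\gamma=(1-\epsilon)\varphi(2R+\beta)$. Consequently,
$$\sup_{|u|=1}|m_P(u)-m_{P'}(u)|\le\gamma^{-1}\sup_A|P(A)-P'(A)|.$$

Let $T(P)$ minimize over $\theta\in M$ the function
$$\sup_{|u|=1}|\langle\theta,u\rangle-m_P(u)|+\beta|\theta|^2/R^2.$$
This function is strictly convex, and it varies continuously with the mixture weights, uniformly in $\theta$. Since $M$ is compact, $T$ is stable.

For $P$ as in (2), we have $|m_P(u)-\langle\mu,u\rangle|\le\beta$ for all $u$. The function is therefore at most $2\beta$ at $\mu$, and hence also at $T(P)$. The triangle inequality gives $|T(P)-\mu|\le3\beta$. ∎

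## 8 Applicability of theoretical results

For the Euclidean metric and Gaussian inliers, the displacement bounds of [1] have order $\sigma\sqrt d$. Theorem 3 shows that, at a fixed outlier fraction, no distance function with a stable GM improves this by more than a factor of order $\sqrt{\log d}$. This includes kernel distances, metrics learned beforehand, and non-metric losses. Since a metric attains the optimal order, giving up the triangle inequality gains at most a constant factor.

A substantially more accurate GM must have ties, even on data close to a single cluster. Suppose that $\Omega_P$ is always continuous with compact sublevel sets, and that all GMs of (2) have Euclidean error at most $r$, where $0<r<c\sigma\epsilon\sqrt{d/\log d}$. Apply Lemma 1 and Theorem 2 with $M$ replaced by the ball of radius $2r$. They show that the GM is not unique for some corrupted mixture of Gaussians with centers in this ball. In high dimensions this ball is much smaller than the noise radius $\sigma\sqrt d$.

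The scope of the results is limited in three ways.

- They concern data distributions, so they describe the error that remains as the number of objects grows.
- The lower bound does not cover rules that fail stability or reinforcement, as can happen with truncated distances or the quantile minimizer of [2].
- The advantage of the Chebyshev metric is asymptotic in $d$ and uses isotropic Gaussian tails. We make no claim about small dimensions or other noise distributions.

## 9 Conclusion

We determined the optimal order of displacement for stable GM computation with Gaussian inliers, over all distance functions, and showed that the Chebyshev metric attains it. The lower bound uses only continuity and reinforcement, and it applies to objects in arbitrary spaces. A consensus rule can have any two of stability, reinforcement and dimension-independent Euclidean displacement, but it cannot have all three.

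Two questions remain open. In the Euclidean norm, our bounds match in $d$ but differ by a factor $\sqrt\epsilon$. We also do not know how many auxiliary parameters, estimated jointly with the prototype, are needed to escape the lower bound.
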